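\documentclass[letter,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\upshape{(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf y}
\newcommand{\p}{\mathbf p}
\newcommand{\g}{\mathbf g}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{\,p\,}}

\begin{document}

\title[Micro-Foundations of Nonlinear Poisson Autoregressions]{Micro-Foundations of Nonlinear Poisson Autoregressions:\\ How Much Must a Unit Observe?}
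\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Poisson autoregressions arise as limits of the number of rare successes among $N$ interacting binary series. This is known for linear autoregressions on networks of logarithmic degree, and for nonlinear ones on the complete network. We find the smallest degree that can generate a given nonlinear Poisson autoregression of at most linear growth, optimizing over all networks and all update rules. If units observe only their neighbors' outcomes, the threshold is $\rho^\circ N$, where $\rho^\circ>0$ is the smallest sampling rate at which the intensity has a nonnegative unbiased estimator. This constant is exactly $1/2$ for concave log-linear models, and at least $1/2$ for threshold, softplus and exponential models. If units also observe their neighbors' success probabilities, the threshold is $(\rho^*N)^{1/\ell}$, where $\ell$ is the first lag that enters nonlinearly and $\rho^*$ is explicit. Finally, when all units follow the same nonlinear rule, a dense network aggregates to a Poisson autoregression if and only if it is quasirandom.
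\end{abstract}

\maketitle

\section{Introduction}

Counts of defaults, extreme returns and infections are often modeled by Poisson autoregressions \citep{ferland2006,fokianos2009}. Many of the specifications in use are nonlinear, among them the log-linear \citep{fokianos2011}, threshold \citep{wang2014} and softplus \citep{weiss2022} models. Each makes today's intensity a function of past economy-wide counts. The units behind those counts, however, usually react to a limited set of counterparties or contacts.

\citet{BM2026} connect the two levels. In their generalized autoregressive binary (GAB) model, each of $N$ units succeeds with a probability that depends on past outcomes and past probabilities. When successes are rare, their total converges to a Poisson autoregression. Theorem 9 of that paper produces nonlinear limits, but lets every unit react to the whole panel. Theorem 10 needs only about $\log N$ neighbors per unit, but is linear. This leaves a natural question: \emph{how much of the panel must a unit observe for a given nonlinear Poisson autoregression to emerge?}

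We answer it up to the exact leading constant. The network and the update rules are arbitrary, and may differ across units and change with $N$. Suppose first that units see their neighbors' outcomes but not their probabilities. Then every nonlinear limit of at most linear growth requires a degree proportional to $N$ (Theorem \ref{th_private}). For each of the nonlinear models named above, some units must observe at least \emph{half} of the panel. For concave log-linear models one half is also enough, and the bound does not improve as the curvature tends to zero.

If units also see their neighbors' probabilities, information can travel through the network. The minimal degree is then $(\rho^*N)^{1/\ell}$, where $\ell$ is the first lag at which the intensity is nonlinear (Theorem \ref{th_observed}). Nonlinearity in the last count still costs order $N$ links per unit, whereas the exponential model of \citet{fokianos2009}, which is nonlinear in the last intensity, costs order $\sqrt N$.

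A large degree is not sufficient by itself. Under a common nonlinear rule, a dense network aggregates to a Poisson autoregression exactly when it is quasirandom in the sense of \citet{chung1989} (Theorem \ref{th_topology}). Thus the irrelevance of topology found by \citet{BM2026} is a feature of linear interactions.

These conclusions contrast with mean-field theory. There the number of events grows with $N$, each neighborhood is a representative sample, and nonlinear limits survive on networks of vanishing density \citep{delattre2016,agathe2022}. See \citet{khabou2026} for a mean-field limit of Poisson autoregressions on a block model, and \citet{armillotta2023} for nonlinear models of node-level counts. The closest analogue of Theorem \ref{th_topology} is due to \citet{keliger2024}, who characterizes by quasirandomness the validity of a deterministic homogeneous mean-field approximation. With rare events, the total count stays bounded, so a neighborhood of any density below one gives only a noisy view of it.

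Our constants come from inverting binomial sampling. The change in the behavior of this inversion at rate $1/2$ is classical in species sampling \citep{good1956} and photon counting \citep{kiss1995}, and nonnegative unbiased estimators are studied by \citet{jacob2015}. Bounding information flow by the growth of neighborhoods is standard in distributed computing \citep{linial1992}. Our contribution is to show that convergence in distribution of the aggregate alone forces a nonnegative unbiased estimator to exist, whatever the micro dynamics, and that this is the only obstruction.

\smallskip

Section \ref{sec_setting} sets up the problem, defines the critical density and evaluates it in examples. Section \ref{sec_aggregation} determines the minimal degree. Section \ref{sec_topology} treats topology, Section \ref{sec_illustration} illustrates the results, and Section \ref{sec_conclusion} concludes. Proofs are collected in the appendices.

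\section{Setting}\label{sec_setting}

For each $N$, consider a GAB process
\begin{equation}\label{eq_gab}
y_{i,t}=I(u_{i,t}\le p_{i,t}),\quad t\ge0,\qquad
\p_t=\g(\p_{t-1},\ldots,\p_{t-s},\y_{t-1},\ldots,\y_{t-q}),\quad t\ge1 .
\end{equation}
The $u_{i,t}$ are i.i.d.\ $U[0,1]$, the map $\g$ is continuous with values in $[0,1]^N$, and the initial values are deterministic. All of $\g$, $s$, $q$ and the initial values may depend on $N$. Write
$$S_t=\{i:y_{i,t}=1\},\qquad X_t(N)=|S_t|,\qquad \Lambda_t=\sum_{i=1}^Np_{i,t}.$$

A \emph{network} is a family of sets $V_1,\ldots,V_N\subset\{1,\ldots,N\}$, where $V_i$ lists the units that $i$ observes. Its \emph{degree} is $d_N=\max_i|V_i|$. We require $g_i$ to depend only on lagged outcomes and probabilities of units in $V_i\cup\{i\}$. Probabilities are \emph{private} if, in addition, $g_i$ depends on no probabilities other than those of $i$. The network model in \citet[Example 7]{BM2026} has private probabilities.

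A \emph{Poisson autoregression} is a process $(X_t)_{t\ge0}$ with
\begin{equation}\label{eq_par}
X_t\mid X_0,\ldots,X_{t-1}\sim Pois(\lambda_t),\qquad \lambda_t=F_t(X_0,\ldots,X_{t-1}),\qquad F_t:\Z_+^t\to(0,\infty).
\end{equation}
It is \emph{linear} if every $F_t$ is affine. Any recursion in lagged counts and intensities takes this form once its initial values are given. We write $X_{<t}=(X_0,\ldots,X_{t-1})$, and $|x|$ for the sum of the coordinates of $x$.

\begin{assumption}\label{ass_growth}
For each $t$ there is $C_t<\infty$ such that $F_t(x)\le C_t(1+|x|)$.
\end{assumption}

Every Lipschitz recursion satisfies Assumption \ref{ass_growth}, including the limits in \citet[Theorem 9]{BM2026}.

\begin{definition}\label{def_micro}
A sequence of processes \eqref{eq_gab}, with $N\to\infty$, is a \emph{micro-foundation} of \eqref{eq_par} if
\begin{enumerate}
\item $(X_t(N))_{t\ge0}$ converges to $(X_t)_{t\ge0}$ in finite-dimensional distributions;
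\item for each $t$, $\max_ip_{i,t}\pto0$ and $(N\min_ip_{i,t})^{-1}=O_p(1)$.
\end{enumerate}
\end{definition}

The first half of (ii) says that events are rare. The second half holds if all probabilities are at least $c/N$ for some $c>0$. Some such condition is needed, since otherwise a small complete network could be padded with units that never succeed.

\subsection{Critical density}

Let $\Phi:\Z_+^n\to[0,\infty)$ and $\rho\in[0,1]$. In multi-index notation, with $0^0=1$, put
\begin{equation}\label{eq_a}
a_\rho(r)=\sum_{j\le r}\binom rj(\rho-1)^{|r-j|}\Phi(j),
\quad\text{or equivalently}\quad
\Phi(k)=\sum_{r\le k}\binom kr(1-\rho)^{|k-r|}a_\rho(r).
\end{equation}
For $\rho>0$, the function $f_\rho(r)=\rho^{-|r|}a_\rho(r)$ is the unique solution of
\begin{equation}\label{eq_unbiased}
\E f_\rho(\Bin(k,\rho))=\Phi(k),\qquad k\in\Z_+^n,
\end{equation}
where $\Bin(k,\rho)$ has independent binomial coordinates. So $f_\rho$ is the unbiased estimator of $\Phi$ for an observer who sees each event with probability $\rho$. The \emph{critical density} of $\Phi$ is
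$$\rho_c(\Phi)=\min\{\rho\in[0,1]:\ a_\rho(r)\ge0\text{ for all }r\}.$$

\begin{lemma}\label{lem_basic}
The minimum exists, and the following hold.
\begin{enumerate}
\item If $\rho\ge\rho_c(\Phi)$, then $a_\rho(r)\ge(\rho-\rho_c(\Phi))^{|r|}\Phi(0)$ for all $r$.
\item Fixing some arguments of $\Phi$ does not increase $\rho_c$. The bound $\rho_c\le\rho$ is preserved by sums, and by products of functions of disjoint sets of arguments.
\item If $\Phi$ has at most linear growth, then $\rho_c(\Phi)=0$ if and only if $\Phi$ is affine.
\end{enumerate}
\end{lemma}

The next result explains the role of the number $1/2$.

\begin{proposition}\label{prop_half}
Let $\varphi:\Z_+\to[0,\infty)$ have at most linear growth.
\begin{enumerate}
\item Suppose that $\varphi(k)=c+\gamma k+\int(1-u^k)\,\nu(du)$, where $c,\gamma\ge0$ and $\nu\ne0$ is a positive measure on $[-1,1)$ with $\int(1-u)\,\nu(du)<\infty$. Then $\rho_c(\varphi)=(1-u_0)/2$, where $u_0=\min\operatorname{supp}\nu$.
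\item Suppose that $\varphi$ differs from an affine function by a nonzero sequence that decays faster than every exponential. Then $\rho_c(\varphi)\ge1/2$.
\item Suppose that $\varphi(k)=\psi(k)$ for large $k$, where $\psi$ is holomorphic with polynomial growth on a right half-plane and has no entire extension. Then $\rho_c(\varphi)\ge1/2$.
\end{enumerate}
\end{proposition}

For a Poisson autoregression, define
$$\rho^\circ=\sup_{t\ge1}\rho_c(F_t).$$
Under Assumption \ref{ass_growth}, Lemma \ref{lem_basic}(iii) shows that $\rho^\circ=0$ exactly for linear models.

\subsection{Examples}\label{sec_examples}
Throughout, $\lambda_0,c,\gamma>0$ and $\beta\ge0$. Lemma \ref{lem_basic}(ii) reduces each calculation to one variable.

\begin{itemize}[leftmargin=1em]
\item[] {\bf Example 1:} Concave log-linear model,
$$\lambda_t=c\,\lambda_{t-1}^{\beta}(1+X_{t-1})^{\gamma},\qquad \beta+\gamma<1 .$$
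Here $F_t$ is a constant times a product of factors $(1+X_{t-m})^{\theta}$ with $0\le\theta<1$. For $0<\theta<1$,
$$(1+k)^\theta=1+\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(1-e^{-vk})e^{-v}v^{-1-\theta}\,dv .$$
Proposition \ref{prop_half}(i) applies with $u=e^{-v}$ and $u_0=0$, so $\rho^\circ=1/2$.

\item[] {\bf Example 2:} Saturating feedback,
$$\lambda_t=c+\beta\lambda_{t-1}+\gamma\frac{X_{t-1}}{1+X_{t-1}}.$$
Since $k/(1+k)=\int_0^1(1-u^k)\,du$, again $\rho^\circ=1/2$. Replacing the fraction by $1-\theta^{X_{t-1}}$, with $-1\le\theta<1$, gives $\rho^\circ=(1-\theta)/2$. Every value in $(0,1]$ therefore occurs.

\item[] {\bf Example 3:} Threshold models. Suppose that, after some history, $\lambda_t$ is affine in $X_{t-1}$ above a threshold but is not affine on all of $\Z_+$. Then $\rho^\circ\ge1/2$ by Proposition \ref{prop_half}(ii).

\item[] {\bf Example 4:} Softplus model,
$$\lambda_t=\log\left(1+\exp(c+\gamma X_{t-1}+\beta\lambda_{t-1})\right).$$
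The function $w+\log(1+e^{-w})$ is holomorphic with linear growth on $\operatorname{Re}w\ge1$, and its derivative $1/(1+e^{-w})$ has poles in $\mathbb C$. Proposition \ref{prop_half}(iii) gives $\rho^\circ\ge1/2$.

\item[] {\bf Example 5:} Exponential model,
$$\lambda_t=h(\lambda_{t-1})+\gamma X_{t-1},\qquad h(\lambda)=(\beta+ce^{-\kappa\lambda^2})\lambda,\quad\kappa>0 .$$
The intensity is affine in $X_{t-1}$. As a function of $X_{t-2}$ it satisfies the hypothesis of Proposition \ref{prop_half}(ii), so $\rho^\circ\ge1/2$.
\end{itemize}

\section{Aggregation}\label{sec_aggregation}

\subsection{Private probabilities}

\begin{theorem}\label{th_private}
Consider any Poisson autoregression \eqref{eq_par}.
\begin{enumerate}
\item Every micro-foundation with private probabilities satisfies $\liminf d_N/N\ge\rho^\circ$.
\item For every $\rho\in(\rho^\circ,1]$, and for $\rho=1$, there is a micro-foundation with private probabilities and $d_N/N\to\rho$.
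\end{enumerate}
In particular, under Assumption \ref{ass_growth}, private probabilities and degree $o(N)$ can generate only linear Poisson autoregressions.
\end{theorem}

The intuition is as follows. A unit that observes a fraction $\rho$ of the panel sees a binomial sample of the successes. Averaged across units, the reactions to these samples must reproduce $F_t$, so they form an unbiased estimator of it. The reactions are probabilities, so the estimator must be nonnegative. The proof has to allow for successes that are far from uniformly located, and for rules that react very strongly to unlikely configurations.

\subsection{Observed probabilities}

Now let $g_i$ depend on neighbors' probabilities as well. For a nonlinear model, define the \emph{first nonlinear lag} $\ell$ as the smallest $m$ such that, for some $t\ge m$ and some values of $X_{<t-m}$, the intensity $\lambda_t$ is not jointly affine in $(X_{t-1},\ldots,X_{t-m})$. For $t\ge\ell$ we can then write
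\begin{equation}\label{eq_phi}
\lambda_t=\varphi_0(X_{t-\ell})+\sum_{m=1}^{\ell-1}\varphi_m(X_{t-\ell})\,X_{t-m},
\end{equation}
where the functions $\varphi_0>0$ and $\varphi_m\ge0$ depend on $t$ and on $X_{<t-\ell}$. Put
$$\rho^*=\sup\rho_c(\varphi_m),$$
with the supremum taken over $0\le m<\ell$, $t\ge\ell$ and all values of $X_{<t-\ell}$.

\begin{theorem}\label{th_observed}
Consider a nonlinear Poisson autoregression that satisfies Assumption \ref{ass_growth}. Then $\rho^*>0$, and the following hold.
\begin{enumerate}
\item Every micro-foundation satisfies $\liminf d_N^{\,\ell}/N\ge\rho^*$.
\item For every $\rho\in(\rho^*,1]$, and for $\rho=1$, there is a micro-foundation with
$$d_N\le(1+o(1))(\rho N)^{1/\ell}.$$
\end{enumerate}
\end{theorem}

Every exponent $1/\ell$ occurs. For instance, $\lambda_t=c+\gamma X_{t-\ell}/(1+X_{t-\ell})$ has threshold $(N/2)^{1/\ell}$.

To cover arbitrary $F_t$, the constructions in Theorems \ref{th_private} and \ref{th_observed} store a unit's information in a negligible perturbation of its probability. The GAB model permits this, but it is not meant as a description of behavior. Simpler rules are available for first-order models. Section \ref{sec_topology} gives one that reaches the sharp threshold when $\ell=1$, and Section \ref{sec_illustration} gives one of degree $\sqrt N$ for Example 5.

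\begin{remark}\label{rem_hubs}
Theorem \ref{th_private}(i) remains true if the maximum defining $d_N$ omits a deterministic set $B_N$ of units with $\sum_{i\in B_N}p_{i,t}\pto0$ for each $t$. Thus the highly connected units must account for a non-vanishing share of the intensity.
\end{remark}

\begin{remark}\label{rem_random}
The lower bounds also cover random initial values, such as stationary ones, that are independent of $(u_{i,t})_{t\ge0}$. Suppose that the limit is Poisson given its past and a random vector $\zeta$, with $\lambda_t=F_t(\zeta;X_{<t})$ continuous in $\zeta$. Suppose also that Definition \ref{def_micro} holds, with $X(N)\to X$ jointly with $\zeta_N\to\zeta$ for some function $\zeta_N$ of the initial values. Then part (i) of both theorems holds with the constants of $F_t(z;\cdot)$, for every $z$ in the support of $\zeta$.
\end{remark}

\section{Topology}\label{sec_topology}

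So far the network could be designed. We now take it as given, and assume that $|V_i|=d_N$ for all $i$ and $d_N/N\to\rho\in(0,1]$. All units follow the same rule,
\begin{equation}\label{eq_local}
p_{i,0}=\frac{\lambda_0}N,\qquad
p_{i,t}=\min\Bigg\{1,\ \beta p_{i,t-1}+\frac1Nf\Bigg(\sum_{j\in V_i}y_{j,t-1},\ \frac N{d_N}\sum_{j\in V_i}p_{j,t-1}\Bigg)\Bigg\}.
\end{equation}
Here $\lambda_0>0$, $\beta\ge0$, and $f:\Z_+\times[0,\infty)\to[0,\infty)$ is continuous, with $f(k,\lambda)>0$ for $\lambda>0$. This is the nonlinear interaction of \citet{BM2026}, with panel-wide sums replaced by neighborhood sums. Call the networks \emph{quasirandom} if
\begin{equation}\label{eq_qr}
\frac1{N^2}\sum_{i,j=1}^N\left(\frac{|V_i\cap V_j|}N-\rho^2\right)^2\to0 .
\end{equation}
For undirected graphs this is one of the equivalent conditions of \citet{chung1989}. If the $V_i$ are independent uniform subsets of size $d_N$, the expectation of the left-hand side tends to zero. Quasirandom networks therefore exist at every density.

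\begin{theorem}\label{th_topology}
Consider the model \eqref{eq_local}.
\begin{enumerate}
\item If the networks are quasirandom, it is a micro-foundation of
$$\lambda_t=\beta\lambda_{t-1}+\sum_{r=0}^{X_{t-1}}\binom{X_{t-1}}r\rho^r(1-\rho)^{X_{t-1}-r}f(r,\lambda_{t-1}).$$
\item If $f(\cdot,\lambda_0)$ is not affine and $X(N)$ converges in finite-dimensional distributions to any Poisson autoregression, then the networks are quasirandom.
\end{enumerate}
\end{theorem}

For example, two disjoint complete networks of size $N/2$ satisfy the network conditions of \citet[Theorem 10]{BM2026}. They violate \eqref{eq_qr}, so no rule with $f(\cdot,\lambda_0)$ non-affine aggregates on them to a Poisson autoregression of any order.

Part (i) also gives a simple construction at any density above the threshold. Let $\lambda_t=F(X_{t-1},\lambda_{t-1})$ have $\ell=1$, where $F$ is continuous and is positive for $\lambda>0$. Take $\rho\in(\rho^*,1]$, let $f_\rho(\cdot,\lambda)$ solve \eqref{eq_unbiased} for $F(\cdot,\lambda)$, and use \eqref{eq_local} with $\beta=0$ and
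$$f(r,\lambda)=\max\{f_\rho(r,\lambda),\ (1-\rho^*/\rho)^rF(0,\lambda)\}.$$
By Lemma \ref{lem_basic}(i), $f=f_\rho$ at every value that the intensity can take. This single rule is therefore a micro-foundation on every quasirandom sequence of density $\rho$.

\section{Illustration}\label{sec_illustration}

Table \ref{table_degree} applies Theorems \ref{th_private} and \ref{th_observed} to the examples of Section \ref{sec_examples}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Model & $\ell$ & Private probabilities & Observed probabilities\\
\hline
Concave log-linear & 1 & $N/2$ & $N/2$\\
Saturating feedback & 1 & $N/2$ & $N/2$\\
Threshold, softplus & 1 & between $N/2$ and $N$ & between $N/2$ and $N$\\
Exponential & 2 & between $N/2$ and $N$ & between $\sqrt{N/2}$ and $\sqrt N$\\
\hline
\end{tabular}
\caption{Degree thresholds, to leading order.}\label{table_degree}
\end{table}

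At the critical density, the individual rule can look quite unlike the aggregate one. In Example 2 with $\rho=1/2$, the rule in \eqref{eq_local} is $f(r)=c+\gamma$ for odd $r$ and $f(r)=c+\gamma r/(1+r)$ for even $r$. The aggregate response is increasing and concave, while the individual response oscillates.

The exact constant uses all counts, but the obstruction is already visible at small ones. For $\varphi(k)=\sqrt{1+k}$, the inequality
$$a_\rho(2)=\sqrt3-2\sqrt2(1-\rho)+(1-\rho)^2\ge0$$
forces $\rho>0.1$. High thresholds require nearly complete networks. For $\lambda_t=c+\gamma I(X_{t-1}\ge k_0)$ we have $a_\rho(k_0+1)=c\rho^{k_0+1}+\gamma-\gamma(k_0+1)(1-\rho)$, and hence
$$\rho^*\ge1-\frac{1+c/\gamma}{k_0+1}.$$

Finally, here is an explicit rule for Example 5 on the network of \citet{debruijn1946}. Let $N=n^2$, label the units by pairs, and let $(a,b)$ observe the $n$ units $(b,\cdot)$. The matrix $W$ that averages over neighbors is doubly stochastic, and $W^2$ averages over the whole panel. Set $p_{i,0}=\lambda_0/N$ and
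$$p_{i,t}=\min\left\{1,\ \frac1Nh\big(N(W\p_{t-1})_i\big)+\gamma(W\y_{t-1})_i\right\}.$$
Until the cap binds, induction gives $N(W\p_t)_i=\Lambda_t$ for all $i$, so $\Lambda_t=h(\Lambda_{t-1})+\gamma X_{t-1}(N)$ exactly. Also $\max_ip_{i,t}=O_p(1/n)$ and $N\min_ip_{i,t}\ge h(\Lambda_{t-1})$. By Lemma \ref{lem_intensity} below, this is a micro-foundation of degree $\sqrt N$.

\section{Conclusion}\label{sec_conclusion}

When a nonlinear Poisson autoregression is read as an aggregate of rare binary events, it carries a strong assumption about what individual units observe. We have measured that assumption exactly. Among models of at most linear growth, sparse observation of outcomes supports only the linear ones, and the common nonlinear specifications need units that observe half of the panel or more. Observing neighbors' probabilities helps to the extent that the nonlinearity is delayed. Under a common rule, the network must also be quasirandom.

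Our results concern exact convergence. It remains open how closely a nonlinear model can be approximated below its critical density, and what the minimal degree is when update rules must be monotone.

\appendix

\section{Proofs: Critical density}

\begin{proof}[Proof of Lemma \ref{lem_basic}]
The set of $\rho$ with $a_\rho\ge0$ is closed and contains $1$, so the minimum exists. The formal exponential generating function of $a_\rho$ is that of $\Phi$ multiplied by $e^{(\rho-1)(z_1+\cdots+z_n)}$. Hence
$$a_\rho(r)=\sum_{j\le r}\binom rj(\rho-\rho')^{|r-j|}a_{\rho'}(j).$$
Taking $\rho'=\rho_c(\Phi)$ and keeping the term $j=0$ proves (i). Each operation in (ii) preserves the second representation in \eqref{eq_a} with nonnegative coefficients.

For (iii), a nonnegative affine function on $\Z_+^n$ has nonnegative coefficients, and these are the only possibly nonzero values of $a_0$. Conversely, if $a_0\ge0$, then $\Phi(mr)\ge\binom{mr}ra_0(r)\ge m^{|r|}a_0(r)$ for all $m\ge1$. Linear growth forces $a_0(r)=0$ whenever $|r|\ge2$.
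\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_half}]
(i) For $\rho>0$ put $w=1-(1-u)/\rho$. Then $\E w^{\Bin(k,\rho)}=u^k$, so
$$f_\rho(r)=c+\gamma r/\rho+\int(1-w^r)\,\nu(du).$$
If $\rho\ge(1-u_0)/2$, then $|w|\le1$ on the support of $\nu$, and $f_\rho\ge0$. Otherwise $\eta=\nu(w\le-1-\eps)>0$ for some $\eps>0$. For even $r$ we have $1-w^r\le r(1-w)$ for all real $w$. Therefore $f_\rho(r)\le C(1+r)-\eta(1+\eps)^r$, which is negative for large even $r$.

For (ii) and (iii), suppose that $f_\rho\ge0$ for some $\rho\in(0,1/2)$. For real $z>1$, Tonelli's theorem and \eqref{eq_unbiased} give
$$G(z):=\sum_{k\ge0}\frac{\varphi(k)}{z^{k+1}}=\sum_{r\ge0}\frac{\rho^rf_\rho(r)}{(z-1+\rho)^{r+1}}<\infty .$$
The right-hand side thus continues $G$ holomorphically to the complement of the disc $D=\{|z-1+\rho|\le\rho\}$. Since $\rho<1/2$, this disc lies in the half-plane $\operatorname{Re}z>0$.

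(ii) Let $\delta$ be the difference between $\varphi$ and the affine function. The transform of an affine function is rational, with no pole other than $1\in D$. Hence $\sum_k\delta(k)z^{-k-1}$, which converges for all $z\ne0$, agrees on $\mathbb C\setminus(D\cup\{0\})$ with a function that is holomorphic at $0$. Its Laurent coefficients must vanish, contradicting $\delta\ne0$.

(iii) Let $\mathcal C$ be a circle around $D$ inside $\operatorname{Re}z>0$. The function
$$\tilde\psi(w)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}z^wG(z)\,dz$$
is entire, equals $\varphi$ on $\Z_+$, and is bounded by $C\exp(C|\operatorname{Re}w|+\frac\pi2|\operatorname{Im}w|)$. We use Carlson's theorem \citep[Section 9.2]{boas1954}. It states that a holomorphic function of exponential type on a closed right half-plane vanishes identically if it vanishes at the integers there and is $O(e^{\theta|\operatorname{Im}w|})$ on the boundary for some $\theta<\pi$. Applied to $\psi-\tilde\psi$, it shows that $\psi$ has an entire extension, a contradiction.
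\end{proof}

\section{Proofs: Lower bounds}

The sufficiency half of the first lemma is the Poisson limit theorem, used in the same way by \citet{BM2026}.

\begin{lemma}\label{lem_intensity}
Suppose that $X_{<t}(N)$ converges in distribution to $X_{<t}$ and that $\max_ip_{i,t}\pto0$. Then $X_{<t+1}(N)$ converges in distribution to $X_{<t+1}$ if and only if $\Lambda_t-F_t(X_{<t}(N))\pto0$.
\end{lemma}
\begin{proof}
If $0\le v_i\le\eps\le1/2$ and $v=\sum_iv_i$, then $e^{-(1+\eps)v}\le\prod_i(1-v_i)\le e^{-v}$. The two bounds differ by at most $\eps ve^{-v}\le\eps$. Hence, for $z\in[0,1]$,
$$\left|\E\big(z^{X_t(N)}\mid S_0,\ldots,S_{t-1}\big)-e^{-(1-z)\Lambda_t}\right|\le2\max_ip_{i,t}.$$
Sufficiency follows from convergence of generating functions. For necessity, fix $x$, and put $A=\{X_{<t}(N)=x\}$ and $F=F_t(x)$. Taking $z=0$ and $z=1/2$,
$$\E\big[(e^{-\Lambda_t/2}-e^{-F/2})^2;A\big]=\E\big[I(X_t(N)=0)-2e^{-F/2}2^{-X_t(N)}+e^{-F};A\big]+o(1).$$
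The right-hand side tends to zero because $X_t$ is $Pois(F)$ given $X_{<t}=x$. Tightness of $X_{<t}(N)$ completes the proof.
\end{proof}

The vector $\p_t$ is a deterministic function of $S_0,\ldots,S_{t-1}$, so it can be evaluated under other laws for these sets. For $x\in\Z_+^t$, let $\Q_x$ be the law under which $S_\tau=\{\xi_{\tau,1},\ldots,\xi_{\tau,x_\tau}\}$ for $\tau<t$, where all the \emph{labels} $\xi_{\tau,l}$ are i.i.d.\ uniform on $\{1,\ldots,N\}$. The labels are distinct with probability tending to one. Each sequence of sets of sizes $x$ has $\Q_x$-probability $N^{-|x|}\prod_\tau x_\tau!$. We write $\PP$ for the law of the process itself.

\begin{lemma}\label{lem_contiguity}
In a micro-foundation, let $E_N$ be events determined by $S_0,\ldots,S_{t-1}$ with $\PP(E_N)\to0$. Then $\Q_x(E_N)\to0$ for every $x\in\Z_+^t$. In particular, $\Lambda_t\to F_t(x)$ in $\Q_x$-probability.
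\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Let $\tau<t$. Under $\PP$, the variables $\Lambda_\tau$ and $(N\min_ip_{i,\tau})^{-1}$ are $O_p(1)$, and $\max_ip_{i,\tau}\pto0$. These are functions of $S_0,\ldots,S_{\tau-1}$, so by the induction hypothesis the same holds under $\Q_x$. Here we use that $Y_N=O_p(1)$ if and only if the probability of $\{Y_N>M_N\}$ vanishes for every sequence $M_N\to\infty$.

Consider a sequence of sets of sizes $x$ along which all probabilities before date $t$ are at most $1/2$. The ratio $\mathcal L$ of its $\PP$-probability to its $\Q_x$-probability satisfies
$$\mathcal L\ge\prod_{\tau<t}\frac{(N\min_ip_{i,\tau})^{x_\tau}e^{-2\Lambda_\tau}}{x_\tau!}.$$
Thus $1/\mathcal L=O_p(1)$ under $\Q_x$. Now use $\Q_x(E_N)\le\PP(E_N)/\eps+\Q_x(\mathcal L<\eps)$, letting $N\to\infty$ and then $\eps\to0$. The last assertion follows from Lemma \ref{lem_intensity}.
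\end{proof}

\begin{lemma}\label{lem_representation}
In a micro-foundation, fix $1\le L\le t$ and the counts before date $t-L$. Let $\Phi(k_1,\ldots,k_L)$ be the value of $F_t$ when $X_{t-m}=k_m$ for $m\le L$. Suppose that $p_{i,t}$ depends on $S_{t-m}$ only through $S_{t-m}\cap U_i^m$, where the sets $U_i^m$ are deterministic and $\limsup\max_i|U_i^m|/N\le\rho_m\le1$. Then there are $a(r)\ge0$ such that
\begin{equation}\label{eq_representation}
\Phi(k)=\sum_{r\le k}a(r)\prod_{m=1}^L\binom{k_m}{r_m}(1-\rho_m)^{k_m-r_m},\qquad k\in\Z_+^L .
\end{equation}
\end{lemma}
\begin{proof}
Enlarge the sets so that $|U_i^m|=\rho_{m,N}N$ for all $i$, with $\rho_{m,N}\to\rho_m$. Fix $k$ and work under the corresponding law $\Q_x$. Index the labels of the last $L$ dates by $\mathcal I=\{(m,l):m\le L,\ l\le k_m\}$.

For $R\subset\mathcal I$, let $r(R)\in\Z_+^L$ count the elements of $R$ at each lag. Let $p_i[R]$ be the value of $p_{i,t}$ when the labels in $\mathcal I\setminus R$ are deleted, and put $\Lambda[R]=\sum_ip_i[R]$. By Lemma \ref{lem_contiguity}, $\Lambda[R]\pto\Phi(r(R))$. Let
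$$R_i=\{(m,l)\in\mathcal I:\xi_{t-m,l}\in U_i^m\}.$$
By assumption, $p_i[\mathcal I]=p_i[R_i]$.

We would like to take expectations, but $\Lambda[\mathcal I]$ need not be uniformly integrable. Define instead the events $A_R=\{\Lambda[R]\le\Phi(r(R))+1\}$ and the variable
$$Y=\sum_{R\subset\mathcal I}I(A_R)\sum_{i=1}^Np_i[R]\,I(R_i=R).$$
Then $0\le Y\le\sum_R(\Phi(r(R))+1)$. Moreover, $Y=\Lambda[\mathcal I]$ on $\bigcap_RA_R$, an event whose probability tends to one. Hence $\E Y\to\Phi(k)$.

The labels in $\mathcal I\setminus R$ are independent of $A_R$, $p_i[R]$ and $\{R\subset R_i\}$ jointly. Such a label at lag $m$ misses $U_i^m$ with probability $1-\rho_{m,N}$. Therefore
$$\E Y=\sum_{r\le k}a_N(r)\prod_{m=1}^L\binom{k_m}{r_m}(1-\rho_{m,N})^{k_m-r_m},$$
where, for any $R$ with $r(R)=r$,
$$a_N(r)=\E\Big[I(A_R)\sum_ip_i[R]\,I(R\subset R_i)\Big]\in[0,\Phi(r)+1].$$
This number does not depend on the choice of $R$ or on $k$. Passing to a subsequence along which every $a_N(r)$ converges gives \eqref{eq_representation}.
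\end{proof}

\begin{proof}[Proof of Theorem \ref{th_private}(i)]
Pass to a subsequence along which $d_N/N$ converges to its lower limit $\rho$. With private probabilities, $p_{i,t}$ is a function of past outcomes in $V_i\cup\{i\}$. Lemma \ref{lem_representation} with $L=t$ and $\rho_m=\rho$ gives $\rho_c(F_t)\le\rho$ for every $t$.
\end{proof}

Let $V_i^m$ be the set of units reachable from $i$ in at most $m$ steps, where a step leads from a unit to one that it observes. Then $|V_i^m|\le(d_N+1)^m$.

\begin{proof}[Proof that $\rho^*>0$, and of Theorem \ref{th_observed}(i)]
Let $\Phi(k)=\varphi_0(k_\ell)+\sum_{m=1}^{\ell-1}k_m\varphi_m(k_\ell)$, as in \eqref{eq_phi}. If $\rho^*=0$, every such $\Phi$ has $\rho_c(\Phi)=0$ by Lemma \ref{lem_basic}(ii). It is then affine by Lemma \ref{lem_basic}(iii), contradicting the definition of $\ell$.

Let $\rho=\liminf d_N^{\,\ell}/N$. We may assume that $\rho<1$, and pass to a subsequence along which this is the limit. By induction on $t$ in \eqref{eq_gab}, $p_{i,t}$ depends on $S_{t-m}$ only through $S_{t-m}\cap V_i^m$. Lemma \ref{lem_representation} therefore applies with $L=\ell$, $\rho_\ell=\rho$, and $\rho_m=0$ for $m<\ell$.

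For fixed $k_\ell$, the expansion of $\Phi$ in the functions $\prod_{m<\ell}\binom{k_m}{r_m}$ is unique. Comparing the coefficients of $1,k_1,\ldots,k_{\ell-1}$ in \eqref{eq_representation} shows that each $\varphi_m$ has the second form in \eqref{eq_a} with nonnegative coefficients. Thus $\rho_c(\varphi_m)\le\rho$.
\end{proof}

\begin{proof}[Proof of Remarks \ref{rem_hubs} and \ref{rem_random}]
By Lemma \ref{lem_contiguity}, $\sum_{i\in B_N}p_{i,t}\pto0$ under every $\Q_x$. The proof of Lemma \ref{lem_representation} then applies with all sums restricted to $i\notin B_N$. This gives Remark \ref{rem_hubs}.

For Remark \ref{rem_random}, let the initial values keep their law under $\Q_x$, independently of the labels. The proofs of Lemmas \ref{lem_intensity} and \ref{lem_contiguity} apply with $F_t(\zeta_N;x)$ in place of $F_t(x)$. In Lemma \ref{lem_representation}, multiply $Y$ by $w(\zeta_N)$, where $w\ge0$ is continuous with compact support and $\E w(\zeta)=1$. This gives \eqref{eq_representation} for $\E[w(\zeta)\Phi(\zeta;\cdot)]$. Now shrink the support of $w$ to $z$. The representation passes to the limit, because \eqref{eq_representation} implies $0\le a(r)\le\Phi(r)$.
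\end{proof}

\section{Proofs: Topology}

Let $|V_i|=d_N=\rho_NN$ for all $i$, with $\rho_N\to\rho>0$. Put $K_{i,\tau}=|S_\tau\cap V_i|$. For i.i.d.\ uniform labels $\xi_1,\ldots,\xi_r$, let $D_r$ be the fraction of units that observe all of them.

\begin{lemma}\label{lem_counting}~
\begin{enumerate}
\item If $\Var D_r\to0$ for some $r\ge2$, then the networks are quasirandom.
\item Suppose that the networks are quasirandom, and that $p_{i,\tau}\le C/N$ for all $i$ and $\tau<t$ on the event $\{X_{<t}(N)=x\}$. Then, on this event, the empirical distribution of $(K_{i,0},\ldots,K_{i,t-1})$ over $i$ converges in probability to $\Bin(x,\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $c_{ij}=|V_i\cap V_j|/N$, and let $\langle\cdot\rangle$ denote the average over $(i,j)$. Then $\E D_r=\rho_N^r$ and $\E D_r^2=\langle c^r\rangle$. In particular, $\langle c\rangle=\E D_1^2\ge\rho_N^2$.

(i) For $v\ge0$ and $r\ge2$,
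$$v^r-1-r(v-1)=(v-1)^2\sum_{j=0}^{r-2}(r-1-j)v^j\ge(v-1)^2 .$$
Taking $v=c_{ij}/\rho_N^2$ and averaging gives $\Var D_r\ge\rho_N^{2r-4}\langle(c-\rho_N^2)^2\rangle$, which proves (i).

(ii) Under \eqref{eq_qr}, $\langle c^r\rangle\to\rho^{2r}$, so $D_r\pto\rho^r$ for every $r$. By inclusion--exclusion, the fraction of units that observe exactly a given subset $R$ of the $|x|$ labels tends to $\rho^{|R|}(1-\rho)^{|x|-|R|}$. This proves the claim under $\Q_x$. It transfers to $\PP$, because each sequence of sets of sizes $x$ has $\PP$-probability at most $(C/N)^{|x|}$, and hence at most $C^{|x|}$ times its $\Q_x$-probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_topology}]
On $\{X_{<t}(N)=x\}$, induction shows that for large $N$ all $Np_{i,\tau}$ with $\tau\le t$ lie in a compact subinterval of $(0,\infty)$ that depends only on $x$. Thus the cap does not bind, and Definition \ref{def_micro}(ii) holds at date $t$ whenever $X_{<t}(N)$ is tight.

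(i) Let $B_{ij}=I(j\in V_i)-\rho_N$. The entries of $BB^{\mathsf T}$ are $N(c_{ij}-\rho_N^2)$. Bounding its operator norm by its Frobenius norm and using \eqref{eq_qr} gives $\|B\|=o(N)$. Let $v_i$ be the second argument of $f$ in \eqref{eq_local}. Then $v_i-\Lambda_{t-1}=(N/d_N)(B\p_{t-1})_i$, so on $\{X_{<t}(N)=x\}$ we have $\sum_i(v_i-\Lambda_{t-1})^2=o(N)$. By uniform continuity of $f$ on compact sets,
$$\Lambda_t=\beta\Lambda_{t-1}+\frac1N\sum_{i=1}^Nf(K_{i,t-1},\Lambda_{t-1})+o(1).$$
Lemma \ref{lem_counting}(ii) replaces the average by its binomial counterpart. Induction on $t$ with Lemma \ref{lem_intensity} completes the proof.

(ii) By the first paragraph, the model is a micro-foundation. Since $f(\cdot,\lambda_0)$ is not affine, there is $r\ge2$ with
$$\delta:=\sum_{j=0}^r(-1)^{r-j}\binom rjf(j,\lambda_0)\ne0 .$$
Draw $r$ uniform labels at date $0$. Let $\Lambda[R]$ be the value of $\Lambda_1$ when only the labels in $R\subset\{1,\ldots,r\}$ are kept. When the labels are distinct,
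$$\sum_R(-1)^{r-|R|}\Lambda[R]=\delta D_r,$$
because the contributions of any unit that misses a label cancel in pairs. By Lemma \ref{lem_contiguity}, the left-hand side converges in probability to a constant. Since $0\le D_r\le1$, it follows that $\Var D_r\to0$, and Lemma \ref{lem_counting}(i) applies.
\end{proof}

\section{Proofs: Constructions}

In a \emph{finite-state system}, each unit has a state $\sigma_{i,t}$ in a finite set, with $\sigma_{i,0}$ deterministic, and succeeds with probability $\pi_i(\sigma_{i,t})$. The state $\sigma_{i,t}$ is a fixed function of the states and outcomes of $V_i\cup\{i\}$ at date $t-1$. The system is private if no unit uses another unit's state.

\begin{lemma}\label{lem_coding}
If a sequence of finite-state systems satisfies conditions (i) and (ii) of Definition \ref{def_micro}, then there is a micro-foundation \eqref{eq_gab} on the same networks, with $s=q=1$. Its probabilities are private if the systems are private.
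\end{lemma}
\begin{proof}
Replace $\pi_i$ by an injective map $\tilde\pi_i$ into $[0,1]$ with $|\tilde\pi_i-\pi_i|\le N^{-2}$. The probability $p_{i,t}=\tilde\pi_i(\sigma_{i,t})$ now determines the state. The state update therefore defines $g_i$ on a finite set of values of its permitted arguments. Extend it to a continuous $[0,1]$-valued function of those arguments.

Driven by the same $u_{i,t}$, the two systems have the same states and outcomes through date $T$ with probability at least $1-(T+1)/N$. On that event their probabilities differ by at most $N^{-2}$. Both conditions of Definition \ref{def_micro} are preserved.
\end{proof}

In both constructions below, states record the date and are frozen after date $N$, so they take finitely many values. For the values of $\rho$ considered, the estimators \eqref{eq_unbiased} of $F_t$ in the first proof and of $\varphi_0$ in the second are strictly positive. This follows from Lemma \ref{lem_basic}(i) when $\rho$ exceeds the threshold, and is immediate when $\rho=1$.

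\begin{proof}[Proof of Theorem \ref{th_private}(ii)]
Take quasirandom networks with $|V_i|=\lceil\rho N\rceil$, and let $f^{(t)}$ solve \eqref{eq_unbiased} for $F_t$. Give unit $i$ the state $(t,K_{i,0},\ldots,K_{i,t-1})$ and the probability
$$p_{i,t}=\min\{1,\ f^{(t)}(K_{i,0},\ldots,K_{i,t-1})/N\}.$$
On $\{X_{<t}(N)=x\}$, all $Np_{i,\tau}$ with $\tau\le t$ lie between two positive constants. By Lemma \ref{lem_counting}(ii), on this event $\Lambda_t$ converges in probability to $\E f^{(t)}(\Bin(x,\rho))=F_t(x)$. Induction with Lemma \ref{lem_intensity} verifies Definition \ref{def_micro}, and Lemma \ref{lem_coding} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_observed}(ii)]
We build a network in which almost every unit learns a $\rho$-sample of the outcomes after $\ell$ periods, and all outcomes after $\ell+1$ periods. The terms of \eqref{eq_phi} with lags below $\ell$ are handled by small groups.

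\smallskip
\emph{Step 1: the network.} Put
$$b=\lceil(\rho N)^{1/\ell}\rceil,\qquad M=\lceil N/b^{\ell-1}\rceil,\qquad n=\lceil\log^2N\rceil,$$
so that $\rho M\sim b$ and $n=o(b)$. Call the residue classes modulo $M$ \emph{cells}. Each has at most $b^{\ell-1}$ members. Number the members of each cell $0,1,2,\ldots$ in increasing order, and call member $0$ its \emph{head}. Let member $v$ observe those of the members $bv+1,\ldots,bv+b$ that exist. Every member is then within $\ell-1$ steps of its head.

These links are used only by units among the first $n_0$, where $n_0=0$ if $\ell=1$ and $n_0=Mb^{\ell-2}=o(N)$ otherwise. Make the next $\lceil M/b\rceil=O(1)$ units \emph{collectors}. Each observes at most $b$ heads, and together they observe all heads. Call the first $n_0$ units and the collectors \emph{passive}, and the remaining $N-o(N)$ units \emph{active}.

Split the active units into \emph{teams} $T_1,\ldots,T_J$ of consecutive integers, with sizes between $n$ and $2n$. For large $N$, a team meets each cell at most once. Split the whole panel into \emph{groups} $G_1,\ldots,G_J$ of size at most $3n$.

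Assign to each active unit $i$ a set $H_i$ of cells, in such a way that:
\begin{itemize}
\item[(a)] $|H_i|\le\rho M+M^{2/3}$ for all $i$;
\item[(b)] for every team, every family $\mathcal K$ of $k\le(\log N)^{1/4}$ cells, and every $r\le k$, the fraction of the team with $|H_i\cap\mathcal K|=r$ is within $(\log N)^{-1/4}$ of $\binom kr\rho^r(1-\rho)^{k-r}$.
\end{itemize}
To see that this is possible, include each cell in each $H_i$ independently with probability $\rho$. By Hoeffding's inequality, (a) fails with probability at most $Ne^{-2M^{1/3}}$. Condition (b) consists of $\exp(O(\log^{5/4}N))$ requirements, each of which fails with probability at most $2\exp(-2\log^{3/2}N)$. Both failure probabilities tend to zero.

An active unit $i\in T_a$ observes the heads of the cells in $H_i$, all collectors, and the group $G_a$. By (a), $d_N\le(1+o(1))b$. For such a unit, $V_i^1$ contains $G_a$, the set $V_i^\ell$ contains all cells in $H_i$, and $V_i^{\ell+1}$ is the whole panel.

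\smallskip
\emph{Step 2: the rule.} Let the state of unit $i$ consist of $t$ and all $y_{j,t-m}$ with $1\le m\le t$ and $j\in V_i^m$. This is a function of the previous states and outcomes of $V_i\cup\{i\}$. Passive units use $p_{i,t}=1/N$.

For $t\ge\ell$, an active unit knows $X_{<t-\ell}(N)$. It therefore knows the functions $\varphi_m$ in \eqref{eq_phi} and their estimators $f^{(m)}\ge0$ from \eqref{eq_unbiased}. It also knows the number $K_i$ of successes at date $t-\ell$ in the cells of $H_i$. For $i\in T_a$, set
\begin{equation}\label{eq_rule}
p_{i,t}=\min\Bigg\{1,\ \frac{f^{(0)}(K_i)}N+\sum_{m=1}^{\ell-1}f^{(m)}(K_i)\frac{|S_{t-m}\cap G_a|}{|T_a|}\Bigg\}.
\end{equation}
For $t<\ell$, the function $F_t$ is affine, with a positive intercept and nonnegative slopes. In that case use \eqref{eq_rule} with these constants in place of the $f^{(m)}(K_i)$, summing over $m\le t$.

\smallskip
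\emph{Step 3: the limit.} We show by induction on $t$ that $X_{<t}(N)$ converges in distribution to $X_{<t}$, and that, with probability tending to one, no cell contains two simultaneous successes before date $t$. There is nothing to prove for $t=0$. Assume the claim for $t$. Fix $x$, and work on the event that $X_{<t}(N)=x$ and no such pair of successes has occurred.

On this event the $f^{(m)}(K_i)$ take finitely many values, which do not depend on $N$, and $f^{(0)}>0$. Hence $\max_ip_{i,t}=O(1/n)$, the cap does not bind for large $N$, and $N\min_ip_{i,t}$ is bounded away from zero. This verifies Definition \ref{def_micro}(ii) at date $t$.

If $t\ge\ell$, the successes at date $t-\ell$ occupy $x_{t-\ell}$ distinct cells. By (b), the average of $f^{(m)}(K_i)$ over any team is $\varphi_m(x_{t-\ell})+o(1)$, uniformly over teams. Summing \eqref{eq_rule}, and using that the groups partition the panel, gives
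$$\Lambda_t=\varphi_0(x_{t-\ell})+\sum_{m=1}^{\ell-1}\varphi_m(x_{t-\ell})\,x_{t-m}+o(1)=F_t(x)+o(1).$$
If $t<\ell$, the same conclusion holds without (b). Lemma \ref{lem_intensity} extends the convergence in distribution to date $t$.

Finally, a cell meets each team at most once, so its total success probability at date $t$ is $O(1/M+1/n)$. The conditional probability that some cell has two successes at date $t$ is at most the sum of the squares of these totals. That sum is $\Lambda_t\cdot O(1/M+1/n)$, which tends to zero. This completes the induction, and Lemma \ref{lem_coding} finishes the proof.
\end{proof}

\end{document}
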